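\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\av}{\pi^{(av)}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Learning to Cache: A Short Proof of the Corrected Cache Hit
Guarantee Under Correlated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell Base Station (sBS) can fill its cache by averaging earlier
caching strategies of its own and of its neighbors. The main theorem of
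Krishnendu, Bharath, Garg, Bhatia and Ratnarajah gives two high
probability lower bounds on the resulting cache hit. That theorem is false
as printed: three definitions contain a slip of sign or index, and the
deviation term is too small by a factor $\sqrt{\tau}$, where $\tau$ is the
window length. This paper shows by example that each of the four points
needs correction, and gives a short, self-contained proof of the corrected
theorem. The simplification comes from working directly with the
non-negative regret of each slot. This removes the comparator sequence,
the reverse concentration inequality, and the dependence of the second
bound on the first. It also gives the second bound a deviation term of
order $1/\tau$, valid for all weights simultaneously.
\end{abstract}

\section{Introduction}
Storing popular files at an sBS relieves the backhaul only if the stored
files are the ones requested next. When demands drift and are correlated,
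a guarantee is needed that links past performance to the coming slot.
Krishnendu et al.\ \cite[Theorem III.1]{source} state two such guarantees
for a weighted average of caching strategies. The first compares its
conditional mean hit with the observed past hits. The second compares it
with the best possible conditional mean hit, at the price of a regret term.

Both are online-to-batch conversions, a technique developed for
independent data by Littlestone \cite{littlestone} and Cesa-Bianchi et
al.\ \cite{ccg}. The weighted form for non-stationary data, with a
discrepancy term, is due to Kuznetsov and Mohri \cite{km}, and
\cite{source} adapts it to caching. The argument in \cite{source} bounds
the conditional mean hit from both sides and uses Azuma's inequality in
both directions. It then deduces the second guarantee from the first by
passing to a nearly optimal comparator sequence and applying the reverse
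inequality to that sequence. A similar route is taken in the later work
\cite{vr}. The comparator step is also a gap in \cite{source}: the
comparator depends on the data of the whole window, so its centered hits
need not be martingale differences.

The contributions of the present paper are as follows.
\begin{itemize}
\item The printed theorem is shown to be false, so it cannot be proved
verbatim. Four corrections are listed in Section~\ref{sec:main}, and
Section~\ref{sec:examples} shows that none can be omitted. The corrected
statement is Corollary~\ref{cor:main}. No assumption on the demands is
added.
\item The second guarantee is proved directly. The regret of a slot
dominates the advantage of \emph{every} competing cache in that slot, so no
comparator has to be chosen. A single one-sided estimate for these
non-negative regrets completes the proof.
\item The shorter proof gives more (Theorem~\ref{thm:main}). The deviation
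term of the second guarantee is of order $1/\tau$, its penalty for
non-uniform weights is halved, and its weights may depend on the data.
\end{itemize}

No novelty is claimed for the proof of the first guarantee, which is the
standard one \cite{ccg,km,source}. The only probabilistic tool,
Lemma~\ref{lem:tail}, is the classical exponential moment estimate
\cite{hoeffding,azuma,freedman}; its proof is included. The use of
non-negativity to obtain fast online-to-batch rates goes back to
Littlestone \cite{littlestone} and Zhang \cite{zhang}, who apply it to the
learner's losses. Here it is applied to the slot regrets.

\section{System Model}
The model is that of \cite{source}. One sBS $b$ with neighbor set
$\mathcal{N}_b$ is fixed, and the index $b$ is mostly suppressed. There are
$N$ files of sizes $\mathcal{L}_f$, and $D_f(t)$ is the demand at $b$ for
file $f$ in slot $t$. The local data up to slot $t$, which include these
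demands, generate the $\sigma$-field $\G_t$. The dependence across slots
and sBSs is arbitrary. Every sum over $t$ runs over the window
$T-\tau+1,\ldots,T$.\footnote{Some sums in \cite{source} start at $T-\tau$,
a slot that carries no weight.}

\subsection{Caching Policy}
Coded caching allows fractions of files to be stored. The feasible caches
therefore form the polytope
$\C:=\{h\in[0,1]^N:\sum_f h_f\mathcal{L}_f\le C\}$. As in
\cite[Section II-A]{source}, the strategy $\pi_t\in\C$ for slot $t$ is
$\G_{t-1}$-measurable. For probability vectors $\alpha$ on the window and
$w$ on $\{b\}\cup\mathcal{N}_b$, put
\begin{equation}
\bar\pi:=\sum_t\alpha_t\pi_t,\qquad
\av:=w_b\bar\pi+\sum_{b'\in\mathcal{N}_b}w_{b'}\bar\pi_{b'},
\end{equation}
where $\bar\pi_{b'}\in\C$ is the $\G_T$-measurable average received from
neighbor $b'$. The uniform weight vector is $u:=(1/\tau,\ldots,1/\tau)$.

\subsection{Problem Statement}
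The hit of a cache $h$ in slot $t$ and its conditional mean are the linear
functions
\begin{equation}
\R_t(h):=\sum_f D_f(t)\mathcal{L}_fh_f,\qquad
\mu_t(h):=\sum_f\E[D_f(t)\mid\G_{t-1}]\,\mathcal{L}_fh_f .
\end{equation}
The maximum hit is a constant $H>0$, so both functions map $\C$ into
$[0,H]$. Note that $\mu_t(h)=\E[\R_t(h)\mid\G_{t-1}]$ whenever $h$ is
$\G_{t-1}$-measurable. Write $\mu:=\mu_{T+1}$ and
$\mu^*:=\max_{h\in\C}\mu(h)$. The task is to bound $\mu(\av)$ from below.
The benchmark $\sup_{(h_t)}\sum_t\alpha_t\mu(h_t)$ used in \cite{source}
equals $\mu^*$, since the weights sum to one.

\section{Guarantees for Online Distributed Coded Caching}\label{sec:main}
Three quantities enter the bounds. The suprema below are over sequences
$(h_t)$ in $\C$.

\head{Definition (Mismatch):}
$\M:=\sum_{b'\in\mathcal{N}_b}w_{b'}\,[\mu(\bar\pi)-\mu(\bar\pi_{b'})]$.

\head{Definition (Discrepancy):}
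$\D:=\sup_{(h_t)}\left|\sum_t\alpha_t[\mu(h_t)-\mu_t(h_t)]\right|$.

\head{Definition (Regret):}
$\Reg:=\sup_{(h_t)}\sum_t[\R_t(h_t)-\R_t(\pi_t)]$.

\smallskip
The claim of \cite[Theorem III.1]{source} is that, for given weights and
any $\gamma>0$, with probability at least $1-\delta$,
\begin{align}
\mu(\av)&\ge\sum_t\alpha_t\R_t(\pi_t)-\varepsilon-\M-\D,\label{eq:B1}\\
\mu(\av)&\ge\mu^*-2\varepsilon-\M-\frac{2\Reg}{\tau}
 -H\norm{\alpha-u}_1-2\D-\gamma.\label{eq:B2}
\end{align}
The version proved here differs from the printed one in four places.
\begin{enumerate}
\item The printed mismatch has the opposite sign. The sign above is the one
used in the first step of the proof in \cite{source}.
\item The printed discrepancy has $\mu_{t+1}$ in place of $\mu_t$. The
proof in \cite{source} uses $\mu_t$.
\item The printed regret has $\R_{T+1}$ in place of $\R_t$. However,
\cite{source} treats the regret as known at time $T$, and combines it with
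the past hits in \eqref{eq:B1}.
\item The printed deviation term is $\varepsilon/\sqrt{\tau}$ instead of
\begin{equation}\label{eq:eps}
\varepsilon:=H\norm{\alpha}_2\sqrt{2\log(1/\delta)} .
\end{equation}
The value \eqref{eq:eps} is what Azuma's inequality yields at the point
where \cite{source} invokes it.
\end{enumerate}
The following theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $\ell>0$.

(i) For each fixed $\alpha$, with probability at least $1-e^{-\ell}$, for
all $w$,
\begin{equation}\label{eq:T1}
\mu(\av)\ge\sum_t\alpha_t\R_t(\pi_t)-H\norm{\alpha}_2\sqrt{\ell/2}-\M-\D .
\end{equation}

(ii) With probability at least $1-e^{-\ell}$, for all $\alpha$ and $w$,
\begin{equation}\label{eq:T2}
\mu(\av)\ge\mu^*-\frac{2H\ell}{\tau}-\M-\frac{2\Reg}{\tau}
 -\frac H2\norm{\alpha-u}_1-2\D .
\end{equation}
\end{theorem}

The corrected theorem of \cite{source} follows by taking
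$\ell=4\log(1/\delta)$; see Section~\ref{sec:proofcor}.

\begin{corollary}\label{cor:main}
Fix the weights, $\delta\in(0,1)$ and $\gamma\ge0$, and let $\varepsilon$
be as in \eqref{eq:eps}. Each of \eqref{eq:B1} and \eqref{eq:B2} holds with
probability at least $1-\delta^4\ge1-\delta$. If $\delta\le3/4$, they hold
together with probability at least $1-\delta$.
\end{corollary}

Some restriction on $\delta$ is unavoidable in the joint statement
(Example~5). Also, the fourth correction is needed in the second bound only
for small $\delta$. Indeed, if $\ell=\log(1/\delta)\le2$, then
$2H\ell/\tau\le2H\sqrt{2\ell}/\tau\le2\varepsilon/\sqrt\tau$, so
\eqref{eq:T2} gives \eqref{eq:B2} even with the printed deviation term.

\section{Counterexamples}\label{sec:examples}
This section is not used in the proofs. Examples 1--4 each undo one
correction and keep the other three. Examples 5 and 6 rule out two stronger
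readings of the corollary. Unless stated otherwise, there are two files,
$\mathcal{L}_f=C=H=1$, $\alpha=u$, $w_b=1$, every $\pi_t$ stores file~1,
and $\gamma$ is sufficiently small.

\head{Example 1 (Mismatch):} Every slot has a single request, for file~1.
A neighbor that stores file~2 receives weight one. Then
$\mu(\av)=\D=0$ and the printed mismatch is $-1$. Thus \eqref{eq:B1} reads
$0\ge2-\varepsilon$, which is false for large $\tau$.

\head{Example 2 (Discrepancy):} Let $T$ and $\tau$ be even. Every slot has
a single request, for file~1 in even slots and for file~2 in odd slots. Put
$\alpha_t=2/\tau$ on the even slots. For these slots $\mu_{t+1}=\mu$, so
the printed discrepancy vanishes. Thus \eqref{eq:B1} reads
$0\ge1-\varepsilon$, which is false for large $\tau$.

\head{Example 3 (Regret):} File~1 is never requested. Independently in each
slot, file~2 is requested once with probability $p$, and otherwise not at
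all. Then $\mu(\av)=\D=0$ and $\mu^*=p$. Take $p=1/2$. With probability
$1/2$, slot $T+1$ is empty and the printed regret is zero. In that case
\eqref{eq:B2} reads $0\ge1/2-2\varepsilon-\gamma$. The claim therefore
fails for $\delta<1/2$ and large $\tau$.

\head{Example 4 (Deviation term):} Let the demands for file~1 be
independent fair bits, with sum $S$ over the window, and let file~2 have no
demand. Under either version of the definitions, $\M=\D=0$. With the
printed deviation term, \eqref{eq:B1} reads
\[
S-\tau/2\le\sqrt{2\log(1/\delta)} .
\]
By the central limit theorem, the probability of this event tends to $1/2$
as $\tau\to\infty$. The claim therefore fails for every $\delta<1/2$.

For the second bound, let $\delta<e^{-8}$ and choose $c$ with
$2\sqrt{2\log(1/\delta)}<c<\log(1/\delta)$. Use the demands of Example~3
with $p=c/\tau$. The window is empty with probability
$(1-c/\tau)^\tau\to e^{-c}>\delta$, and then $\Reg=0$. With the printed
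deviation term, \eqref{eq:B2} becomes
$c\le2\sqrt{2\log(1/\delta)}+\gamma\tau$, which is false. Letting $c$
approach $\ell$ from below in the same construction shows that the term
$2H\ell/\tau$ in \eqref{eq:T2} is optimal up to a factor of two.

\head{Example 5 (Joint validity for $\delta$ near one):} Let $\tau=1$ and
$H=2$. The demand vectors are independent, and equal $(1,2)$ or $(0,0)$
with probability $1/2$ each. Then $\mu(\av)=1/2$, $\mu^*=1$ and $\D=0$.
Take $\delta$ so close to one that $2\varepsilon+\gamma<1/2$. The first
outcome in slot $T$ violates \eqref{eq:B1}, and the second violates
\eqref{eq:B2}.

\head{Example 6 (Regret against one fixed cache):} The proof in
\cite{source} applies the regret to arbitrary comparator sequences, as in
the definition above. Constant sequences would not suffice. Let
$T=\tau=5k$ and $H=5$, index the files by $f\in\{1,\ldots,5\}^k$, and let
each $\pi_t$ store a fraction $5^{-k}$ of every file. Draw a file $J$
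uniformly at random; the sBS observes only the demands. In a slot $t\le k$,
file $f$ has demand $0$ if $f_t=J_t$, and $5$ otherwise. In later slots,
file $J$ has demand $5$ and all others have demand $4$.

Here $\mu_t(h)=4\sum_fh_f$ for $t\le k$, and $\mu_t(h)=4\sum_fh_f+h_J$
afterwards. Hence $\D=1/5$ and $\mu^*-\mu(\av)=1-5^{-k}$. The strategies
collect at least $4\tau$ hits, and any fixed cache collects at most
$4\tau+k$. With regret against fixed caches, \eqref{eq:B2} would give
$1-5^{-k}\le4/5+2\varepsilon+\gamma$, which is false for large $k$.

\section{Remarks and Future Directions}
The event in Theorem~\ref{thm:main}(ii) does not involve the weights. They
may therefore be tuned on the observed demands, as \cite{source} proposes.
Each strategy $\pi_t$, in contrast, must be chosen before slot $t$. For
instance, suppose that each slot independently requests one of two equally
likely files. Strategies chosen in hindsight then always hit, while
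$\mu(\bar\pi)=1/2$, and \eqref{eq:B1} fails for large $\tau$.

Regret against sequences can grow linearly in $\tau$ even for independent
and identically distributed demands. A guarantee in terms of regret against
a fixed cache would thus be useful. Example~6 shows that the bound would
have to change, for instance through a term depending on the library size.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\begin{lemma}\label{lem:tail}
Let $X_t\in[0,1]$ be $\G_t$-measurable, let $m_t:=\E[X_t\mid\G_{t-1}]$, and
let $s_t\ge0$ be constants. With probability at least $1-e^{-\ell}$,
\[
\sum_ts_t(m_t-X_t)\le\ell+\frac12\sum_ts_t^2\min\{m_t,\tfrac14\}.
\]
\end{lemma}

\emph{Proof:} By convexity, $\E[e^{-sX_t}\mid\G_{t-1}]\le e^{\varphi(s)}$,
where $\varphi(s):=\log(1-m_t+m_te^{-s})$. For $s\ge0$, the number
$q:=-\varphi'(s)=m_te^{-s}/(1-m_t+m_te^{-s})$ lies in $[0,m_t]$, so
$\varphi''(s)=q(1-q)\le\min\{m_t,\frac14\}$. Since $\varphi(0)=0$ and
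$\varphi'(0)=-m_t$, Taylor's formula shows that
\[
Y_t:=s_t(m_t-X_t)-\tfrac12s_t^2\min\{m_t,\tfrac14\}
\]
satisfies $\E[e^{Y_t}\mid\G_{t-1}]\le1$. Hence $\E\,e^{\sum_tY_t}\le1$, and
Markov's inequality gives the claim. \done

\smallskip
By linearity,
\begin{equation}\label{eq:lin}
\mu(\av)+\M=\mu(\bar\pi)=\sum_t\alpha_t\mu(\pi_t).
\end{equation}

\emph{Proof of (i):} Apply the lemma with $X_t=1-\R_t(\pi_t)/H$ and
$s_t=\sqrt{8\ell}\,\alpha_t/\norm{\alpha}_2$. Its right side is at most
$2\ell$, so with probability at least $1-e^{-\ell}$,
\[
\sum_t\alpha_t[\R_t(\pi_t)-\mu_t(\pi_t)]\le H\norm{\alpha}_2\sqrt{\ell/2}.
\]
The right side of \eqref{eq:lin} is at least
$\sum_t\alpha_t\mu_t(\pi_t)-\D$, and \eqref{eq:T1} follows.

\emph{Proof of (ii):} Define the regret of slot $t$ and its conditional
mean by
\[
r_t:=\max_{h\in\C}\R_t(h)-\R_t(\pi_t),\qquad
\rho_t:=\E[r_t\mid\G_{t-1}].
\]
Both lie in $[0,H]$, and $\sum_tr_t=\Reg$. The lemma with $X_t=r_t/H$ and
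$s_t=1$ gives $\sum_t(\rho_t-r_t)\le H\ell+\frac12\sum_t\rho_t$, that is,
\begin{equation}\label{eq:rho}
\sum_t\rho_t\le2\Reg+2H\ell,
\end{equation}
with probability at least $1-e^{-\ell}$.

Conditioning the inequality $\R_t(h)-\R_t(\pi_t)\le r_t$ on $\G_{t-1}$
gives $\mu_t(h)-\mu_t(\pi_t)\le\rho_t$. Almost surely this holds at all the
finitely many vertices of $\C$, and hence for all $h\in\C$ at once. Using
the definition of $\D$ twice, for every $h$ and $\alpha$,
\begin{equation}\label{eq:chain}
\mu(h)-\mu(\bar\pi)-2\D
\le\sum_t\alpha_t[\mu_t(h)-\mu_t(\pi_t)]
\le\sum_t\alpha_t\rho_t
\le\frac1\tau\sum_t\rho_t+\frac H2\norm{\alpha-u}_1 .
\end{equation}
The last step holds because $\sum_t(\alpha_t-1/\tau)=0$ and
$|\rho_t-H/2|\le H/2$. Maximizing over $h$ and inserting \eqref{eq:lin} and
\eqref{eq:rho} gives \eqref{eq:T2}. \done

\section{Proof of Corollary \ref{cor:main}}\label{sec:proofcor}
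Take $\ell=4\log(1/\delta)$, so that $e^{-\ell}=\delta^4$ and
\eqref{eq:T1} is exactly \eqref{eq:B1}. Put $y:=2\ell/\tau$. Since
$\norm{\alpha}_2\ge\tau^{-1/2}$, one has $H\sqrt y\le2\varepsilon$. If
$y\le1$, then $Hy\le2\varepsilon$, and \eqref{eq:T2} implies \eqref{eq:B2}.
If $y>1$, then $2\varepsilon\ge H\ge\mu^*$, and \eqref{eq:B2} holds because
$\mu(\av)+\M\ge0$ by \eqref{eq:lin}. Each bound thus fails with probability
at most $\delta^4$. Finally, $2\delta^4\le\delta$ for $\delta\le3/4$. \done

\begin{thebibliography}{9}
\bibitem{freedman} D.~Freedman, ``Another note on the Borel--Cantelli lemma
and the strong law, with the Poisson approximation as a by-product,''
\emph{Ann. Probab.}, vol.~1, pp. 910--925, 1973.
\end{thebibliography}

\end{document}
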